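# A Linear-Size Counter-Example to Karlin's Weak Conjecture for Simultaneous and Alternating Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daskalakis and Pan showed that fictitious play on an $n\times n$ zero-sum game can converge at rate $\Theta(t^{-1/n})$ if an adversary breaks ties. We obtain the same rate with no ties after the opening move, in a game with $7(n-1)$ strategies per player. The best previous tie-free construction, by Abernethy, Lazarsfeld and Wibisono, has $\Theta(n^2)$ strategies. Together with Robinson's upper bound, our result shows that the worst tie-free rate in $N\times N$ games is $t^{-\Theta(1/N)}$, which answers their question. We also prove the result for alternating fictitious play, where to our knowledge no tie-free execution slower than $t^{-1/2}$ was known.

## I. Introduction

Let $A$ be the row player's payoff matrix in a two-player zero-sum game. The distance of a pair of mixed strategies from equilibrium is measured by the gap
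$$f_A(x,y)=\max_i e_i^{\rm T}Ay-\min_j x^{\rm T}Ae_j .$$
The gap is never negative, and von Neumann's MinMax theorem [13] says that it vanishes for some pair.

Brown [4] suggested looking for such a pair by *fictitious play*. At step $t$ the players choose pure strategies $i_t$ and $j_t$. Let $x(t)$ and $y(t)$ be the empirical distributions of their first $t$ choices. The row $i_t$ is a best response to $y(t-1)$. The column $j_t$ is a best response to $x(t-1)$ in the *simultaneous* version, and to $x(t)$ in the *alternating* version. The latter is Brown's original formulation [3]. A player who has not yet observed anything may choose freely, and we call such a choice an *opening move*.

Robinson [11] proved that the gap tends to zero in both versions. For an $N\times N$ game her argument gives the rate $O(t^{-1/(2N-2)})$; see Shapiro [12]. Karlin expected the exponent to be independent of the game.

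**Conjecture 1** ([7])**.** *In every zero-sum game, fictitious play satisfies $f_A(x(t),y(t))=O(t^{-1/2})$.*

Daskalakis and Pan [5] refuted this with an execution of rate $\Theta(t^{-1/n})$ on the $n\times n$ identity matrix. Their execution depends on an adversary who chooses among tied best responses throughout. They therefore left open *Karlin's weak conjecture*, in which ties are broken lexicographically or at random. The adversary cannot be removed from their example, since lexicographic tie-breaking gives the rate $O(t^{-1/2})$ on the identity matrix [1].

Wang [14] disproved the weak conjecture for the simultaneous version, with a tie-free execution of rate $\Theta(t^{-1/3})$. Abernethy, Lazarsfeld and Wibisono [2] then obtained the rate $\Theta(t^{-1/n})$ for every $n$, using $(n+1)^2-O(1)$ strategies. In terms of the size $N$ of the game, their rate is $t^{-\Theta(1/\sqrt N)}$. They asked whether the rate $t^{-\Theta(1/N)}$ of [5] can be reached with fixed tie-breaking. We show that it can, in both versions.

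**Theorem 1.** *Fix either version of fictitious play. For every $n\ge3$ there is a $7(n-1)\times7(n-1)$ integer matrix $A$ with the following property. If every opening move is the first strategy, then all later best responses are unique, and*
$$f_A(x(t),y(t))=\Theta(t^{-1/n})\qquad\text{as }t\to\infty .$$

As in [2, 5, 14], the implied constants depend on the game.

**Remark 1.** Lexicographic tie-breaking produces exactly this execution. Uniformly random tie-breaking produces it with positive probability, so its expected gap is $\Omega(t^{-1/n})$.

The theorem determines the order of the worst-case exponent. Let $\alpha(N)$ be the supremum of those $\alpha$ for which every execution on an $N\times N$ game, without ties after the opening, has gap $O(t^{-\alpha})$. Pad our games with dominated strategies and use Robinson's bound. In both versions this gives
$$\frac1{2N-2}\le\alpha(N)<\frac7N\qquad(N\ge14).$$
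Thus adversarial tie-breaking is worth at most a constant factor in the exponent.

**Related Work.** Karlin's rate holds for positive diagonal games under lexicographic tie-breaking [1], and for generalized rock-paper-scissors under symmetric play [9]. In continuous time the rate is $O(1/t)$ [6]. For the alternating version, an $\Omega(\sqrt t)$ regret lower bound appears in [8]; this is compatible with Karlin's rate. Exponential lower bounds for potential games appear in [10].

Our proof borrows from the three earlier counter-examples. The plan of nesting a slow execution inside the epochs of a larger game is from [5]. From [14] we take the use of skew-symmetric matrices, of groups of strategies that lead in cyclic order, and of an opening strategy that creates the initial scores and removes ties. From [2] we take the use of reset strategies that are played at a common score under a priority order, for durations that form a basis of a space of polynomials. Claim 1 below is a form of their comparison argument, extended to the alternating version.

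Three ingredients are new: an induction step that adds only four strategies, a way to use the expensive polynomial reset only once, and a base case that works under alternation.

## II. Preliminaries

**Basic Definitions:** We write $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the largest absolute value of an entry of a vector or matrix. A *maximizer* of a vector is the index of a largest coordinate. The word $k^\tau$ consists of $\tau$ copies of the letter $k$. The *count vector* of a word lists how often each letter occurs. One of the two versions of fictitious play is fixed throughout.

**Dynamic:** Following [5, 11], we describe an execution by its cumulative payoffs.

**Definition 1.** A *dynamic* for $A$ is a sequence $(U(t),V(t))$ with $U(0)=0$, $V(0)=0$ and
$$U(t)=U(t-1)+e_{i_t}^{\rm T}A,\qquad V(t)=V(t-1)+Ae_{j_t}.$$
Here $i_t$ maximizes $V(t-1)$. The index $j_t$ minimizes $U(t-1)$ in the simultaneous version, and $U(t)$ in the alternating version. The dynamic is *tie-free* if all these choices are unique, except those based on $U(0)$ or $V(0)$.

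The gap after $t$ steps is $(\max V(t)-\min U(t))/t$. For most of the proof we allow initial scores and a fixed priority order. Both are removed at the end.

**Definition 2.** Let $S$ be a skew-symmetric matrix indexed by a set $K$ with a total order $\prec$. For vectors $z,z'$ and words $i_1i_2\cdots$ and $j_1j_2\cdots$ of equal length, define the *scores*
$$z[t]=z+\sum_{r\le t}Se_{j_r},\qquad z'[t]=z'+\sum_{r\le t}Se_{i_r}.$$
The two words form a *run* from $(z,z')$ if, at every step $t$:

- $i_t$ is the $\prec$-last maximizer of $z[t-1]$;
- in the simultaneous version, $j_t$ is the $\prec$-last maximizer of $z'[t-1]$;
- in the alternating version, $j_t$ is the $\prec$-first maximizer of $z'[t]$.

The scores play the roles of $V$ and $-U^{\rm T}$. A contiguous part of a run is a run, and adding multiples of $\mathbf 1$ to the scores changes no choice. For a finite run of length $T$, let $w$ and $w'$ be the count vectors of the column word and the row word. Then $z[T]=z+Sw$ and $z'[T]=z'+Sw'$.

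**Definition 3.** A run of length $T\ge1$ is *clean*, with *head* $f$, *tail* $l$ and *gain* $g$, if $l\prec f$ and:

- $f$ is the unique maximizer of both $z$ and $z'$, with score $0$;
- $l$ is the unique maximizer of both $z[T]$ and $z'[T]$, with score $g$;
- $\max z[t]\ge0$ and $\max z'[t]\ge0$ for all $t$.

**Definition 4.** Let $d\ge2$. A *family of order $d$* consists of a rational skew-symmetric matrix $S$, an order $\prec$, a positive integer $M_0$, and a clean run $R(L)$ for each positive multiple $L$ of $M_0$. These runs have a common head and a common tail, and $R(L)$ has gain $L^{d-1}$. For some fixed vectors $v$ and $\varepsilon$, they also satisfy the following.

(a) The vectors $z(L)$ and $w(L)$ are polynomials in $L$ with rational coefficients. We have $\deg z\le d-1$, and the length $T(L)$ has degree exactly $d$.

(b) $Sw(L)=L^{d-1}v$.

(c) The difference $z'(L)-z(L)$ is a fixed rational vector, and $w'(L)-w(L)$ is a multiple of $\varepsilon$. Moreover $S\varepsilon=0$, $\mathbf 1^{\rm T}\varepsilon=0$, and $\varepsilon^{\rm T}z(L)$ does not depend on $L$.

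Condition (c) matters only for the alternating version. The counts are nonnegative and sum to $T$, so $\deg w\le d$. Skew-symmetry and (b), (c) give
$$v^{\rm T}w(L)=0,\qquad v^{\rm T}\varepsilon=0. \tag{1}$$

**Outline of our Construction:** Convergence is slow when the largest score grows quickly. To make it grow, we play a run, use some extra strategies to restore the differences between the old scores, and play another run. The gains of the runs then add up.

In [2], each level of the recursion plays longer and longer pieces of the previous level. At level $d$ the required correction is a vector polynomial of degree about $d$. Producing it takes $\Theta(d)$ new strategies, and the sum over all levels is quadratic.

We instead fix a parameter $L$ and let each level repeat *the same* run $L$ times. By (b), the correction then always points in a single direction, so one new strategy can produce it. Three more strategies control the timing. The resulting longer run again satisfies (b), and its gain and length are larger by a factor of order $L$. The matrix does not depend on $L$.

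This gives only finite runs, one for each $L$. In a last step we join $R(L),R(L+M),R(L+2M),\dots$ into one infinite run. That step needs $3(d+1)$ new strategies, but it is performed only once.

Every switch added by these steps occurs at an exact tie between the strategy that is finishing and the one that is starting. A player who chooses the next move from the tied scores should prefer the latter. In the alternating version the column player sees the same scores one step earlier, and should prefer the former. This explains the reversed priority in Definition 2. As a result, the two versions need separate treatment only in the base case and in the opening move.

## III. The Counterexample

We prove Theorem 1 in the following form.

**Theorem 2.** *For every $n\ge3$ there are an integer matrix $A$ of size $7(n-1)\times7(n-1)$ and a tie-free dynamic for $A$, with $i_1=j_1=1$, such that*
$$\max V(t)-\min U(t)=\Theta\big(t^{\frac{n-1}{n}}\big).$$

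The theorem rests on the next lemma.

**Lemma 1.** *Part 1: For every $d\ge2$ there is a family of order $d$ with $4(d-1)$ strategies.*

*Part 2: The matrix of any family of order $d$ has a rational skew-symmetric extension by $3(d+1)$ strategies with the following property. For a suitable order, it has an infinite run from rational initial scores along which $\max z[t]$ and $\max z'[t]$ are both $\Theta(t^{d/(d+1)})$.*

*Proof of Theorem 2:* Apply the lemma with $d=n-1$. We get an infinite run for a matrix $S$ on a set $K$ of $7d-1$ strategies. After scaling and shifting, $S$, $z$ and $z'$ are integral and $\max z=\max z'=0$.

Choose a rational vector $\beta\in(0,1)^K$ that is strictly increasing along $\prec$. Put $\beta'=\beta$ in the simultaneous version, and $\beta'=\mathbf 1-\beta$ in the alternating version. Once $\beta$ is added to $z$ and $\beta'$ to $z'$, each choice in the run is a unique maximizer.

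Let $c=\|z\|+\|z'\|+\|S\|+2$. Add a strategy $*$, listed first, and define
$$A=\begin{pmatrix}a&-(z'+\beta'+c\mathbf 1)^{\rm T}\\ z+\beta+c\mathbf 1&S\end{pmatrix}.$$
Here $a=0$ in the simultaneous version and $a=-c-1$ in the alternating version. In the latter case, column $*$ is the unique best response to row $*$. So in both versions the first step can be $(*,*)$.

As long as the players then follow the run, the coordinates in $K$ satisfy
$$V_K(t+1)=z[t]+\beta+c\mathbf 1,\qquad -U_K(t+1)^{\rm T}=z'[t]+\beta'+c\mathbf 1 .$$
It remains to check that $*$ is never a best response again.

Row $*$ is below every other row in $V(1)$, and it earns less than every other row against each column in $K$. For column $*$, let $k$ maximize $z'$. The difference $U_*(1)-U_k(1)$ is positive in the simultaneous version and exceeds $-1$ in the alternating version. Each row in $K$ increases it by at least $2$. It is therefore positive at every decision of the column player after step $1$.

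Hence the dynamic is tie-free, and
$$\max V(t+1)-\min U(t+1)=\max z[t]+\max z'[t]+O(1).$$
Clearing denominators makes $A$ integral. $\Box$

*Proof of Lemma 1:* Both parts use the same method of joining runs, which we describe first.

Let $R_0,R_1,\dots$ be clean runs for $S$ with common head $f$ and common tail $l$. Write $z_e,z_e',w_e,w_e',g_e$ for the data of $R_e$. Let $\hat S$ be a skew-symmetric extension of $S$ by strategies $s_1,\dots,s_m$. We write $\hat S_{pq}$ for its entry at $(s_p,s_q)$. We write $\hat S_{Kp}$ and $\hat S_{pK}$ for the parts of column $s_p$ and row $s_p$ indexed by $K$. Vectors on $K$ are extended by zeros when needed. Extend the order so that
$$l\prec s_1\prec\dots\prec s_m\prec f .$$

Given positive integers $\tau_{p,e}$, *epoch $e$* consists of $m+1$ *blocks*. The first block is $R_e$. Then, for $p=1,\dots,m$, both players play $s_p$ for $\tau_{p,e}$ steps.

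We call $K,\{s_1\},\dots,\{s_m\}$ the *classes*, and arrange them cyclically in this order. One class *beats* another if all entries of $\hat S$ with row in the first and column in the second are positive. If one of the two classes is $K$, we require these entries to exceed $\|S\|$. Consider the following conditions, for all $e\ge0$ and all $p$.

- **(C1)** $\sum_q\hat S_{Kq}\tau_{q,e}=z_{e+1}-z_e-Sw_e+g_e\mathbf 1$.
- **(C2)** $\sum_{q>p}\hat S_{pq}\tau_{q,e}+\hat S_{pK}w_{e+1}+\sum_{q<p}\hat S_{pq}\tau_{q,e+1}=g_{e+1}$.
- **(C3)** The vector $z_e'-z_e$ does not depend on $e$, and $\hat S(w_e'-w_e)=0$.
- **(C4)** Going once around the cycle from any class, we first meet only classes that beat it, and then only classes that it beats.

We start epoch $0$ with the scores $z_0$ and $z_0'$ on $K$. In both score vectors, $s_p$ starts with the score
$$g_0-\hat S_{pK}w_0-\sum_{q<p}\hat S_{pq}\tau_{q,0}. \tag{2}$$
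Put $H_e=g_0+\dots+g_{e-1}$.

**Claim 1.** *Under (C1)–(C4), the concatenation of epochs $1,2,\dots$ is a run for $\hat S$. For $e\ge1$, both score vectors have maximum $H_e$ at the start of epoch $e$, and maximum at least $H_e$ throughout it. At times strictly inside the block of $s_p$ in epoch $e$, both have the unique maximizer $s_p$, with score $H_{e+1}$.*

*Proof of Claim 1:* We compute the scores along the prescribed words, and then verify the choices. By (C3), conditions (C1), (C2) and formula (2) also hold for the primed data. So the next two paragraphs apply to both score vectors.

By (C1) and induction, the scores on $K$ at the start of epoch $e$ are $z_e+H_e\mathbf 1$. Their maximum is $H_e$ at that time, is at least $H_e$ during $R_e$, and is $H_{e+1}$ at the end of $R_e$. The score of $s_p$ is constant during its own block, because $\hat S_{pp}=0$. By (2), (C2) and induction, this constant is $H_{e+1}$ in epoch $e$. Let $h(t)$ be the largest score in the class whose block contains time $t$. Where two blocks meet, both give the same value of $h(t)$.

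Fix a class, and let $\phi(t)$ be $h(t)$ minus the largest score in that class. Then $\phi=0$ on the blocks of this class, including their endpoints. The function $h$ is constant on the block of each $s_q$, and changes by at most $\|S\|$ per step on a block of $K$. Hence $\phi$ strictly increases while a class that beats ours is played, and strictly decreases while a class beaten by ours is played. Between two consecutive blocks of our class, (C4) shows that $\phi$ first rises from $0$ and then falls to $0$. It is therefore positive at all times strictly between them.

Consequently, from epoch $1$ on, all maximizers at a time strictly inside a block belong to the class of that block. Where two blocks meet there are exactly two maximizers. They are $\{l,s_1\}$, $\{s_p,s_{p+1}\}$ or $\{s_m,f\}$. In each pair, the $\prec$-last belongs to the block that is starting, and the $\prec$-first to the block that is ending.

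So each rule of Definition 2, applied at step $t$, selects a strategy from the class of the block containing step $t$. When that class is $K$, it makes the same choice as in $R_e$. $\Box$

We now prove Part 1 by induction on $d$.

**Base case $d=2$:** Let $K=\{1,2,3,4\}$ with $4\prec3\prec2\prec1$. Define $S$ by $Se_k=e_{k+1}-e_{k-1}$, with indices modulo $4$. For an integer $\tau\ge3$, put
$$W=1^{\tau}2^{\tau}3^{\tau+1}4^{\tau+1},\qquad \widetilde W=1^{\tau-1}2^{\tau+1}3^{\tau}4^{\tau+2},$$
$$\zeta_\tau(a,b)=(0,\ a-\tau,\ b-\tau,\ 0).$$
We define a *round* with parameter $\tau$ as follows.

- In the simultaneous version, both players play $W$, and $z=z'=\zeta_\tau(\frac13,\frac23)$.
- In the alternating version, the row player plays $W$ and the column player plays $\widetilde W$, with $z=\zeta_\tau(1,0)$ and $z'=\zeta_\tau(\frac23,\frac13)$.

**Claim 2.** *A round is a run. It takes each initial vector $\zeta_\tau(a,b)$ to $\zeta_{\tau+2}(a,b)+\mathbf 1$, and the maximum scores stay nonnegative.*

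*Proof of Claim 2:* The scores move linearly between the times listed below.

| time | $\zeta_\tau(a,b)$ driven by $W$ | time | $\zeta_\tau(1,0)$ driven by $\widetilde W$ |
|---|---|---|---|
| $0$ | $(0,\,a-\tau,\,b-\tau,\,0)$ | $0$ | $(0,\,1-\tau,\,-\tau,\,0)$ |
| $\tau$ | $(0,\,a,\,b-\tau,\,-\tau)$ | $\tau-1$ | $(0,\,0,\,-\tau,\,1-\tau)$ |
| $2\tau$ | $(-\tau,\,a,\,b,\,-\tau)$ | $2\tau$ | $(-\tau-1,\,0,\,1,\,1-\tau)$ |
| $3\tau+1$ | $(-\tau,\,a-\tau-1,\,b,\,1)$ | $3\tau$ | $(-\tau-1,\,-\tau,\,1,\,1)$ |
| $4\tau+2$ | $(1,\,a-\tau-1,\,b-\tau-1,\,1)$ | $4\tau+2$ | $(1,\,-\tau,\,-\tau-1,\,1)$ |

Consider the left trajectory with $(a,b)=(\frac13,\frac23)$, or the right trajectory. In both, the $\prec$-last maximizer is $1,2,3,4$ at the integer times in
$$[0,\tau-1],\quad[\tau,2\tau-1],\quad[2\tau,3\tau],\quad[3\tau+1,4\tau+1],$$
respectively. This spells $W$. On the left trajectory with $(a,b)=(\frac23,\frac13)$, the $\prec$-first maximizer is $1,2,3,4$ at the integer times in
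$$[1,\tau-1],\quad[\tau,2\tau],\quad[2\tau+1,3\tau],\quad[3\tau+1,4\tau+2].$$
This spells $\widetilde W$. The remaining assertions can be read from the table. $\Box$

For $L\ge1$, concatenate the $L$ rounds with $\tau=L+2,L+4,\dots,3L$. Both players play $1$ in the first $L$ steps and $4$ in the last $L$ steps. Delete these $2L$ steps, and call the rest $R(L)$. Along $R(L)$, each score vector moves
$$\text{from }(0,\ a-2,\ b-L-2,\ -L)\quad\text{to}\quad(0,\ a-2-2L,\ b-L-2,\ L).$$
So $R(L)$ is clean, with head $1$, tail $4$ and gain $L$. Its counts are polynomials in $L$, and its length is $8L^2+4L$. Conditions (b) and (c) hold with $v=(0,-2,0,2)$ and $\varepsilon=(1,-1,1,-1)$, since the count vectors of $W$ and $\widetilde W$ differ by $\varepsilon$. This is a family of order $2$ with $M_0=1$.

**Induction Step:** Take a family of order $d$, and an integer $D>\|S\|+\|v\|$. Let
$$G=\begin{pmatrix}0&-1&-2&-1&2\\1&0&-1&-2&3\\2&1&0&-3&4\\1&2&3&0&-1\\-2&-3&-4&1&0\end{pmatrix},$$
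with rows and columns numbered $0,\dots,4$. Define the skew-symmetric extension $\hat S$ by four strategies through
$$\hat S_{pq}=DG_{pq},\qquad \hat S_{K1}=DG_{01}\mathbf 1-v,\qquad \hat S_{Kp}=DG_{0p}\mathbf 1\quad(p=2,3,4).$$
Read cyclically from the diagonal, each row of $G$ has its negative entries first and its positive entries afterwards. With the choice of $D$, this gives (C4). By (1) and (c), we also have $\hat S\varepsilon=0$.

Let $L$ be a positive multiple of $3DM_0$. Write $T=T(L)$, $g=L^{d-1}$ and $u=g/(3D)$, so that $u$ is a positive integer. Use the same run $R_e=R(L)$ in every epoch. Then (C3) holds. Put $\alpha_e=2(L+e)u$ and
$$\tau_{1,e}=g,\qquad \tau_{2,e}=\alpha_e,$$
$$\tau_{3,e}=2T+3g+4\alpha_e+3u,\qquad \tau_{4,e}=T+2g+3\alpha_e+3u .$$
Direct multiplication gives
$$G\,(T,\tau_{1,e},\tau_{2,e},\tau_{3,e},\tau_{4,e})^{\rm T}=3u\,(1,1,1,-1,1)^{\rm T}. \tag{3}$$

By coordinate $0$ of (3), the left side of (C1) is $3Du\mathbf 1-gv=g\mathbf 1-Sw$, as required. For (C2), note that $\hat S_{pK}w=DG_{p0}T$ by (1). The cases $p=1,2$ are coordinates $1,2$ of (3). The case $p=4$ is coordinate $4$ of (3) for epoch $e+1$. For $p=3$, the left side of (C2) is
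$$D\big(-3u+3(\alpha_{e+1}-\alpha_e)\big)=3Du=g .$$
Hence Claim 1 applies.

Let $\hat R(L)$ be the following part of the resulting run. It starts $Lu$ steps after the switch from $s_2$ to $s_3$ in epoch $1$. It ends $Lu$ steps before the same switch in epoch $L+1$. Subtract $H_2\mathbf 1$ from the scores.

The blocks of $s_2$ and $s_3$ are longer than $Lu$, so both endpoints lie strictly inside blocks. By Claim 1, $\hat R(L)$ is clean, with head $s_3$, tail $s_2$ and gain $H_{L+2}-H_2=L^d$. We check the three conditions of Definition 4.

(a) Since $\alpha_{L+1}-\alpha_1=2Lu$, the count vector $\hat w$ equals that of epochs $1,\dots,L$ plus $Lu(e_{s_2}-e_{s_3})$. It is a polynomial in $L$ of degree at most $d+1$. The length is at least $LT$, so its degree is exactly $d+1$. The scores at the start of epoch $0$ are polynomials of degree at most $d$, by (2). So are the counts of the steps that precede $\hat R(L)$. Hence the new initial vector $\hat z(L)$ has degree at most $d$.

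(b) In each epoch the terms $Sw$ and $-gv$ cancel. By (3), the scores of the five classes therefore change along $\hat R(L)$ by
$$DLu\,\big(3(1,1,1,-1,1)^{\rm T}+Ge_2-Ge_3\big)=\tfrac23L^d\,(1,2,3,0,-1)^{\rm T}.$$
This is $L^d$ times a fixed vector.

(c) Keep the same $\varepsilon$. The players' counts differ by a multiple of $\varepsilon$ in each copy of $R(L)$, and agree elsewhere. Since $\hat S\varepsilon=0$, the difference $\hat z'-\hat z$ is $z'-z$ extended by zeros. The inner product of $\varepsilon$ with a score vector is unchanged by any step, and by shifts along $\mathbf 1$. So $\varepsilon^{\rm T}\hat z(L)=\varepsilon^{\rm T}z(L)$ is constant.

We have obtained a family of order $d+1$ with four more strategies. This proves Part 1.

**Joining the runs of a family:** We turn to Part 2. Fix a family of order $d$ and an integer $D>\|S\|$. We will apply Claim 1 to $R_e=R(L_0+eM)$, for suitable $L_0$ and $M$. The right side of (C1) is then $\rho(L_0+eM)$, where
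$$\rho(Y)=z(Y+M)-z(Y)+Y^{d-1}(\mathbf 1-v).$$
This polynomial has degree at most $d-1$. By (1) and (c), it satisfies $\varepsilon^{\rm T}\rho=0$.

We will express (C2) as an identity between polynomials in two variables. Let $\mathcal P$ be the space of rational polynomials in $X,Y$ of degree at most $d$ in each variable. Let $[P]$ be the coefficient of $X^dY^d$ in $P$. Define
$$(\Phi P)(X,Y)=P(Y,X+M).$$
The map $\Phi$ is a linear bijection of $\mathcal P$, and $[\Phi P]=[P]$. For a polynomial in one variable, a subscript $d$ denotes its coefficient of degree $d$. In particular $T_d>0$.

**Claim 3.** *There are a positive multiple $M$ of $M_0$, a rational polynomial $\theta$ of degree $d$ with $\theta_d>0$, and $P\in\mathcal P$ such that:*

1. *$\theta(L)/(d+1)$ is an integer for every positive multiple $L$ of $M$;*
2. *$(\Phi-1)P=\rho(Y)^{\rm T}w(X+M)+3(X+M)^{d-1}\theta(Y)$;*
3. *$[P]>3D\theta_dT_d$.*

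*Proof of Claim 3:* At first treat $M$ as an indeterminate, and measure degrees in $X,Y$ only. The following polynomials have coefficients in $\mathbb Q[M]$, and their parts of highest total degree do not involve $M$.

| | polynomial | range | highest part |
|---|---|---|---|
| (i) | $M^{-1}(\Phi^2-1)X^iY^j$ | $0\le i,j\le d$, $i+j>0$ | $iX^{i-1}Y^j+jX^iY^{j-1}$ |
| (ii) | $(\Phi-1)X^dY^{d-1}$ | | $X^{d-1}Y^d-X^dY^{d-1}$ |
| (iii) | $(X+M)^{d-1}Y^j$ | $1\le j\le d-1$ | $X^{d-1}Y^j$ |

For (i), note that $\Phi^2$ shifts both variables by $M$.

These highest parts span all monomials of $\mathcal P$ of total degree $r\le2d-1$. Indeed, (i) links any two neighbouring monomials of degree $r$ with nonzero coefficients, so it suffices to obtain one monomial of each degree. For $r\le d-1$, use (i) with $(i,j)=(r+1,0)$. For $d\le r\le2d-2$, use (iii). For $r=2d-1$, combine (ii) with the case $i=j=d$ of (i).

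Let $F=\rho(Y)^{\rm T}w(X+M)$. It has degree at most $d$ in $X$ and at most $d-1$ in $Y$. By repeatedly cancelling its highest part, we write $F$ as a $\mathbb Q[M]$-linear combination of the polynomials in the table. For every rational $M\ne0$, those of types (i) and (ii) lie in $(\Phi-1)\mathcal P$. Hence there are $\sigma_1,\dots,\sigma_{d-1}\in\mathbb Q[M]$ such that, for every such $M$, some $P_0\in\mathcal P$ satisfies
$$(\Phi-1)P_0=F+(X+M)^{d-1}\sigma(Y),\qquad \sigma(Y)=\sum_{j=1}^{d-1}\sigma_j(M)Y^j .$$

Let $Q$ be a common denominator of the coefficients of the $\sigma_j$, and fix $M=3(d+1)DQM_0$. Let $\Gamma$ be the polynomial with
$$\Gamma(0)=0,\qquad\Gamma(X+M)-\Gamma(X)=(X+M)^{d-1}.$$
It has degree $d$, and $\Gamma_d=1/(dM)$. Put
$$\theta=\tfrac13\big(\sigma+\Gamma/D\big),\qquad P=P_0+\Gamma(X)\Gamma(Y)/D .$$
Property 2 follows from $(\Phi-1)\big(\Gamma(X)\Gamma(Y)\big)=(X+M)^{d-1}\Gamma(Y)$.

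Let $L$ be a positive multiple of $M$. Since $\sigma$ has no constant term, $\sigma(L)$ is an integer multiple of $M/Q$. Since $d\ge2$, the value $\Gamma(L)$ is an integer multiple of $M$. This gives property 1.

Finally, by (1),
$$F=(z(Y+M)-z(Y))^{\rm T}w(X+M)+Y^{d-1}T(X+M),$$
and the first term has degree at most $d-2$ in $Y$. Add the coefficients of $X^dY^{d-1}$ and $X^{d-1}Y^d$ on each side of property 2. The result is $dM[P]=T_d+3\theta_d$. Since $\theta_d=1/(3dMD)$, we get $[P]=3D\theta_d(T_d+3\theta_d)$, which gives property 3. $\Box$

*The durations.* For a positive integer $C$ to be chosen, define
$$b^{(k)}(Y)=\frac{\theta(Y)}{d+1}+CY^k\quad(0\le k<d),\qquad b^{(d)}(Y)=\frac{\theta(Y)}{d+1}-C\sum_{k<d}Y^k .$$
These polynomials sum to $\theta$, and $Y^k=\big(b^{(k)}-\theta/(d+1)\big)/C$ for $k<d$. So they form a basis of the polynomials of degree at most $d$. The same identities give two limits as $C\to\infty$.

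- Every coordinate of a fixed polynomial $\psi$ in this basis tends to $\psi_d/\theta_d$.
- Every coordinate of a fixed $\Psi\in\mathcal P$ in the basis $b^{(j)}(X)b^{(k)}(Y)$ tends to $[\Psi]/\theta_d^2$.

Add $3(d+1)$ strategies, in three consecutive groups $I=1,2,3$ of size $d+1$. Within each group, assign them in order the polynomials $\tau_p=b^{(0)},\dots,b^{(d)}$. The block lengths will be $\tau_{p,e}=\tau_p(L_0+eM)$.

*The entries involving $K$.* Put $\rho_1=\rho_2=-D\theta\mathbf 1$ and $\rho_3=\rho+2D\theta\mathbf 1$. Define the columns $\hat S_{Kp}$ by the basis expansions
$$\sum_{p\in I}\hat S_{Kp}\,\tau_p(Y)=\rho_I(Y).$$
The $\rho_I$ sum to $\rho$, so (C1) holds. Each $\rho_I$ is orthogonal to $\varepsilon$, so $\hat S\varepsilon=0$ and (C3) holds. The entries of $\hat S_{Kp}$ equal $-D$ for $p$ in groups $1$ and $2$. For $p$ in group $3$, they tend to $2D$ as $C\to\infty$.

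*The entries among the new strategies.* For groups $I\ge J$, write
$$P_{IJ}(X,Y)=\sum_{p\in I,\ q\in J,\ p>q}\hat S_{pq}\,\tau_p(X)\tau_q(Y).$$
For $p>q$ in the same group, set $\hat S_{pq}=\eta$, a rational number to be chosen. Then $P_{II}=\eta E$, where $E=\sum_{j>k}b^{(j)}(X)b^{(k)}(Y)$. For $I>J$, we may prescribe any $P_{IJ}\in\mathcal P$. Its coordinates then define the corresponding entries.

In (C2), replace $L_0+eM$ by $X$, multiply by $\tau_p(Y)$, and sum over $p\in I$. Since these $\tau_p$ are linearly independent, (C2) for all $p\in I$ follows from the identity
$$\sum_{J\le I}\Phi P_{IJ}-\sum_{J\ge I}P_{JI}=\rho_I(Y)^{\rm T}w(X+M)+(X+M)^{d-1}\theta(Y). \tag{4}$$
Let $F_I$ be the right side of (4) minus $\eta(\Phi-1)E$, and let $\bar P=P-3\eta E$. By Claim 3,
$$F_1+F_2+F_3=(\Phi-1)\bar P .$$
The three identities (4) become
$$-P_{21}-P_{31}=F_1,\qquad \Phi P_{21}-P_{32}=F_2,\qquad \Phi(P_{31}+P_{32})=F_3 .$$
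They are solved by
$$P_{21}=\bar P-\Phi^{-1}F_3,\qquad P_{32}=\bar P+F_1,\qquad P_{31}=\Phi^{-1}F_3-F_1-\bar P .$$
With this choice, (C2) holds for all $C$ and $\eta$.

*The signs.* First take $\eta=0$. The three polynomials just defined then do not depend on $C$. We have $[F_1]=-D\theta_dT_d$ and $[F_3]=2D\theta_dT_d$. Property 3 of Claim 3 gives
$$[P_{21}]=[P]-2D\theta_dT_d>0,\qquad [P_{32}]=[P]-D\theta_dT_d>0,$$
$$[P_{31}]=3D\theta_dT_d-[P]<0 .$$
We can therefore fix $C$ so large that:

- every member of group $2$ beats every member of group $1$;
- every member of group $3$ beats every member of group $2$;
- every member of group $1$ beats every member of group $3$;
- the members of groups $1$ and $2$ beat $K$, and $K$ beats the members of group $3$.

With $C$ fixed, the entries depend continuously on $\eta$. So these relations persist for a small rational $\eta>0$. For such $\eta$, later members of a group also beat earlier ones.

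Now go around the cycle. The class $K$ is beaten by groups $1$ and $2$. A new strategy is beaten by the later members of its own group, and then by group $2$ (if it is in group $1$), by group $3$ (if it is in group $2$), or by $K$ and group $1$ (if it is in group $3$). In each case it beats all the remaining classes. This is (C4).

*The rate.* Choose a multiple $L_0$ of $M$ so large that all $\tau_p(L)$ are positive for $L\ge L_0$. By Claim 3, the block lengths are then positive integers. Claim 1 gives an infinite run, with rational matrix and rational scores.

Epoch $e$ has length $\Theta(e^d)$ and gain $\Theta(e^{d-1})$. Thus $H_e=\Theta(e^d)$, and the times $t$ in epoch $e$ satisfy $t=\Theta(e^{d+1})$. During that epoch, both maximum scores are at least $H_e$ by Claim 1. They are at most $H_e+O(e^d)$, because each step changes them by at most $\|\hat S\|$. Both are therefore $\Theta(e^d)=\Theta(t^{d/(d+1)})$. This proves Part 2, and with it Lemma 1. $\Box$

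**Remark 2.** We do not claim that the constant $7$ is optimal. For the simultaneous version, our games are smaller than the smallest ones in [2], which have $(n+1)^2-9$ strategies, once $n\ge6$. We do not know whether a tie-free execution on an $n\times n$ game can have the exact rate $\Theta(t^{-1/n})$ of [5].

## References

[1] J. Abernethy, K. A. Lai, and A. Wibisono. Fast convergence of fictitious play for diagonal payoff matrices. In *SODA*, pages 1387–1404, 2021.

[2] J. Abernethy, J. Lazarsfeld, and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

[3] U. Berger. Brown's original fictitious play. *Journal of Economic Theory*, 135(1):572–578, 2007.

[4] G. W. Brown. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, pages 374–376, 1951.

[5] C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. In *FOCS*, pages 11–20, 2014. arXiv:1412.4840.

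[6] C. Harris. On the rate of convergence of continuous-time fictitious play. *Games and Economic Behavior*, 22(2):238–259, 1998.

[7] S. Karlin. *Mathematical Methods and Theory in Games, Programming, and Economics*. Addison-Wesley, 1959.

[8] J. Lazarsfeld, G. Piliouras, R. Sim, and S. Skoulakis. Optimism without regularization: Constant regret in zero-sum games. arXiv preprint, 2025.

[9] J. Lazarsfeld, G. Piliouras, R. Sim, and A. Wibisono. Fast and furious symmetric learning in zero-sum games: Gradient descent as fictitious play. arXiv:2506.13086, 2025.

[10] I. Panageas, N. Patris, S. Skoulakis, and V. Cevher. Exponential lower bounds for fictitious play in potential games. In *NeurIPS*, 2023.

[11] J. Robinson. An iterative method of solving a game. *Annals of Mathematics*, 54(2):296–301, 1951.

[12] H. N. Shapiro. Note on a computation method in the theory of games. *Communications on Pure and Applied Mathematics*, 11(4):587–593, 1958.

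[13] J. von Neumann. Zur Theorie der Gesellschaftsspiele. *Mathematische Annalen*, 100:295–320, 1928.

[14] Y. Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.
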